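\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[A sharp estimate of Green's function]{A sharp estimate of Green's function\\ of the problem of bounded solutions\\ in terms of the departure from normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 15A60, 34D09}

\keywords{bounded solutions problem, Green's function, lower bound, Schur decomposition, departure from normality}


\begin{abstract}
The largest possible spectral norm of Green's function of the bounded solutions problem for the equation $x'(t)-Ax(t)=f(t)$ is found up to absolute constant factors. The data are the size $n\ge2$ of $A$, a vertical strip free of eigenvalues, and a bound $\nu$ for the Frobenius norm of the strictly triangular part of a Schur form of $A$. The exact constant is found in the limit in which $n$ and a scaled value of $\nu$ tend to infinity. The lower bound is given by explicit real triangular matrices. The exact asymptotics of the best dimension-free bounds of this kind for the spectral projector and the matrix exponential follow.
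\end{abstract}

\maketitle

\section*{Introduction}
Let $B=D+N$ be a Schur form of a complex $n\times n$ matrix $A$, with $D$ diagonal and $N$ strictly triangular. The spectral norm $\|\cdot\|$ of a function of $A$ can be estimated through the location of the spectrum and the size of $N$. Van Loan~\cite{VanLoan} did this for $e^{At}$. Kurbatov and Kurbatova~\cite{KK} extended his estimate to Green's function $\G$ of the bounded solutions problem for the equation
\begin{equation}\label{e:eq}
x'(t)-Ax(t)=f(t),\qquad t\in\mathbb R.\tag{$*$}
\end{equation}
Suppose that the strip $-\gamma^-<\Real z<\gamma^+$, where $\gamma^\pm>0$, contains no eigenvalues, and put $\gamma=\gamma^-+\gamma^+$. With the Bessel functions written out, their estimate for $t>0$ is
\begin{equation}\label{e:KK}
\|\G(A,t)\|\le e^{-\gamma^-t}\sum_{k=0}^{n-1}\|N\|^k\sum_{j=0}^k\binom{k+j}{j}\frac{t^{k-j}}{(k-j)!\,\gamma^j}.\tag{$**$}
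\end{equation}
An estimate in terms of $\|A\|$ is given in~\cite{KK18}. If $\|N\|>\gamma/4$, the right side of~\eqref{e:KK} grows exponentially with $n$, even when $N$ has rank one.

We determine how much the size of $N$ can tell about Green's function when this size is measured by Henrici's \emph{departure from normality}~\cite{Henrici}
\begin{equation*}
\nu(A)=\|N\|_F=\Bigl(\|A\|_F^2-\sum_{j=1}^n|\lambda_j|^2\Bigr)^{1/2}.
\end{equation*}
Here $\|\cdot\|_F$ is the Frobenius norm and $\lambda_j$ are the eigenvalues. Unlike $\|N\|$, this number does not depend on the choice of the Schur form. We find the supremum of $\|\G(A,t)\|$ under the condition $\nu(A)\le\nu$ up to absolute constant factors, for all $n\ge2$, $\nu$, $\gamma^\pm$, and $t$. We also find its exact asymptotics as $n$ and a scaled value of $\nu$ tend to infinity (Theorem~\ref{t:main}).

In particular (Corollary~\ref{c:free}), the supremum over matrices of all sizes is finite. For $t>0$ it equals
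\begin{equation*}
\frac12\sqrt{\frac e\pi}\;\frac\delta\nu\,\exp\Bigl((\delta-\gamma^-)t+\frac{\nu^2}{2\delta^2}\Bigr)\Bigl(1+O\Bigl(\frac{\delta^2}{\nu^2}\Bigr)\Bigr),\qquad
\delta=\min\Bigl\{\frac\gamma2,\Bigl(\frac{\nu^2}t\Bigr)^{1/3}\Bigr\},
\end{equation*}
as $\nu/\delta\to\infty$. For fixed $t$ and $\gamma^\pm$, the same asymptotics is reached by triangular matrices with $N^2=0$ and $\|N\|\le3\gamma/2$ (Corollary~\ref{c:square}). So the factors $\|N\|^k$ in~\eqref{e:KK} cannot be replaced by $\|N^k\|$.

Upper bounds in terms of $\nu(A)$ have a long history. For the resolvent they go back to Carleman~\cite{Carleman}; for later results of this type and their sharpness, see~\cite{DP,MR}. For functions of matrices they were developed by Gil'~\cite{Gil93,Gil03}, who proved, in particular, that
\begin{equation}\label{e:Gil}
\|e^{At}\|\le e^{\alpha t}\sum_{k=0}^{n-1}\frac{(\nu(A)t)^k}{(k!)^{3/2}},\qquad t\ge0,\quad\alpha=\max_j\Real\lambda_j.\tag{$*{*}*$}
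\end{equation}
The exponential factor in our upper bound is the one that these results suggest. To our knowledge, the matching lower bound, the power factor, and the constant are new, also for the matrix exponential. They show that the best dimension-free bound for $\|e^{At}\|$ is smaller than the full series in~\eqref{e:Gil} by a factor of exact order $(\nu t)^{1/6}$ as $\nu t\to\infty$.

The examples are multiples of model matrices of finite Blaschke products. Such matrices are known to be extremal among contractions with a given spectrum~\cite{PY,Szehr}. To show that they are asymptotically extremal in our problem, we prove an area inequality for the resolvent (Proposition~\ref{p:area}). It limits the width of a peak of the resolvent on a vertical line (Proposition~\ref{p:two}).

\section{Green's function and the extremal problem}\label{s:def}
Let the spectrum $\sigma(A)$ be disjoint from the imaginary axis, and let $P$ be the spectral projector of $A$ for the left half-plane. \emph{Green's function} is
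\begin{equation*}
\G(A,t)=\begin{cases}e^{At}P,&\text{if $t\ge0$},\\ -e^{At}(\one-P),&\text{if $t<0$},\end{cases}
\end{equation*}
where $\one$ is the identity matrix. The value $\G(A,0)=P$ is a convention. For a bounded continuous $f$, the only bounded solution of~\eqref{e:eq} is the convolution of $\G(A,\cdot)$ with $f$; see~\cite[Theorem 4.1, p.~81]{DK}. Since $\G(A,-t)=-\G(-A,t)$ for $t\ne0$, we consider only $t\ge0$.

Let $n\ge2$, $\nu>0$, $0<\gamma^-<\infty$, $0<\gamma^+\le\infty$, and $\gamma=\gamma^-+\gamma^+$. We set
\begin{equation*}
M_n(t)=\sup_A\|\G(A,t)\|,\qquad M(t)=\sup_{n\ge2}M_n(t),
\end{equation*}
where $A$ runs over the complex $n\times n$ matrices that satisfy $\nu(A)\le\nu$ and have no eigenvalues in the strip $-\gamma^-<\Real z<\gamma^+$. We call these matrices \emph{admissible}. If $\gamma^+=\infty$, then $\G(A,t)=e^{At}$.

For $a>0$, let $\mathcal B(n,a)$ be the set of upper triangular $n\times n$ matrices $B=D+N$ such that $\|N\|_F^2\le a$ and $|\Real\lambda|\ge1$ for all $\lambda\in\sigma(B)$.

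\begin{proposition}\label{p:scale}
Let $\delta$ be a finite number in $(0,\gamma/2]$, and let $a=\nu^2/\delta^2$. Every admissible matrix $A$ is unitarily similar to $\delta B+(\delta-\gamma^-)\one$ with some $B\in\mathcal B(n,a)$, and
\begin{equation}\label{e:scale}
\|\G(A,t)\|=e^{(\delta-\gamma^-)t}\,\|\G(B,\delta t)\|,\qquad t\ge0.
\end{equation}
Conversely, let $B\in\mathcal B(n,a)$, and assume that $\delta=\gamma/2$ or $\sigma(B)=\{-1\}$. Then $A=\delta B+(\delta-\gamma^-)\one$ is admissible and~\eqref{e:scale} holds.
\end{proposition}
\begin{proof}
We pass to a Schur form. The map $\lambda\mapsto(\lambda+\gamma^--\delta)/\delta$ takes the half-plane $\Real\lambda\le-\gamma^-$ onto $\Real\lambda\le-1$. It takes $\Real\lambda\ge\gamma^+$ into $\Real\lambda\ge1$, and onto it if $\delta=\gamma/2$. It preserves $P$ and divides $N$ by $\delta$.
\end{proof}

The following functions of $n$ and $a$ are used throughout:
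\begin{gather*}
\Phi_n(a)=\frac{(1+a/n)^{n/2}}{\sqrt{1+a}},\qquad R=\sqrt{\frac{n+a}{n-1}},\qquad F=R^{n-1},\\
\theta=1-R^{-2}=\frac{1+a}{n+a},\qquad\tau=n\theta-1=\frac{(n-1)a}{n+a},\\
\kappa=n(1-R^{-4})=n\theta(2-\theta).
\end{gather*}
They satisfy
\begin{equation}\label{e:basic}
\frac F{\sqrt{1+\tau}}=\Bigl(\frac n{n-1}\Bigr)^{\frac{n-1}2}\Phi_n(a),\qquad
1\le\frac\kappa{1+\tau}\le2,\qquad F\ge e^{\tau/2}.
\end{equation}
The last inequality follows from $F=(1-\theta)^{-(n-1)/2}\ge e^{(n-1)\theta/2}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are absolute as well.

\section{The upper bounds}\label{s:upper}
In this section, $B=D+N\in\mathcal B(n,a)$ has the eigenvalues $\lambda_1,\dots,\lambda_n$. For unit vectors $v,w\in\mathbb C^n$ and $\omega\in\mathbb R$, we set
\begin{gather*}
\varphi(z)=w^*(z\one-B)^{-1}v,\qquad\Delta(\omega)=\varphi(i\omega)-w^*(i\omega\one-D)^{-1}v,\\
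K(\omega)=(i\omega\one-D)^{-1}N,\qquad y(\omega)=\|K(\omega)\|_F^2/a.
\end{gather*}
The difference of the resolvents of $B$ and $D$ decays at least as $|z|^{-2}$. Integrating it over the boundaries of large left half-discs, we obtain
\begin{equation*}
w^*\bigl(\G(B,t)-\G(D,t)\bigr)v=\frac1{2\pi}\int_{-\infty}^\infty e^{i\omega t}\Delta(\omega)\,d\omega,\qquad t\ge0.
\end{equation*}
Hence
\begin{equation}\label{e:start}
|w^*\G(B,t)v|\le1+\frac1{2\pi}\int_{-\infty}^\infty|\Delta(\omega)|\,d\omega.
\end{equation}
Let $am_j$ be the squared norm of the $j$th row of $N$. Then $\sum m_j\le1$ and
\begin{equation}\label{e:y}
y(\omega)\le\sum_{j=1}^n\frac{m_j}{1+(\omega-\Imag\lambda_j)^2}\le1.
\end{equation}
By convexity and the inequality $(1+\omega^2)^r\ge1+r\omega^2$,
\begin{equation}\label{e:yr}
\int_{-\infty}^\infty y(\omega)^r\,d\omega\le\frac\pi{\sqrt r},\qquad r\ge1.
\end{equation}

\begin{proposition}\label{p:explicit}
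For $0<\eta<1$,
\begin{equation}\label{e:tail}
\frac1{2\pi}\int_{y\le1-\eta}|\Delta(\omega)|\,d\omega\le\frac{\sqrt{6\tau}}2\,e^{-\eta(\tau-1)/2}F.
\end{equation}
Moreover, $\|\G(B,t)\|\le12\,\Phi_n(a)$ for all $t\ge0$.
\end{proposition}
\begin{proof}
We begin with the classical argument behind Carleman's inequality. The matrix $K=K(\omega)$ is strictly triangular. Hence the product of the singular values of $\one-K$ is $1$, and the sum of their squares is $n+ay$. The inequality between the arithmetic and geometric means, applied to the $n-1$ largest squares, gives
\begin{equation*}
1\le\|(\one-K)^{-1}\|^2\le\Bigl(\frac{n+ay}{n-1}\Bigr)^{n-1}=F^2\Bigl(\frac{n+ay}{n+a}\Bigr)^{n-1}.
\end{equation*}
We have $\Delta=w^*\bigl((\one-K)^{-1}-\one\bigr)(i\omega\one-D)^{-1}v$ and $(\one-K)^{-1}-\one=(\one-K)^{-1}K$. Therefore
\begin{equation}\label{e:Delta}
|\Delta|^2\le F^2\Bigl(1-\frac{a(1-y)}{n+a}\Bigr)^{n-1}\min\{4,ay\}\,\|(i\omega\one-D)^{-1}v\|^2.
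\end{equation}
Next,
\begin{equation*}
\min\{4,ay\}\,\frac{n+ay}{n+a}\le\frac{(n+4)ay}{n+a}\le6\tau y,\qquad\frac{(n-2)a}{n+a}\ge\tau-1.
\end{equation*}
So, on the set where $y\le1-\eta$,
\begin{equation*}
|\Delta|^2\le6\tau F^2e^{-\eta(\tau-1)}\,y\,\|(i\omega\one-D)^{-1}v\|^2.
\end{equation*}
The integrals of $y$ and of $\|(i\omega\one-D)^{-1}v\|^2$ over $\mathbb R$ are at most $\pi$. Thus~\eqref{e:tail} follows from the Cauchy--Schwarz inequality.

On the set where $y>1/2$, we have $\log(1/y)\le\frac32(1-y)$. There~\eqref{e:Delta} gives
\begin{equation*}
|\Delta|\le2Fe^{-\tau(1-y)/2}\le2Fy^{\tau/3}\le4Fy^{1+\tau/3}.
\end{equation*}
By~\eqref{e:yr}, this set contributes at most $2\sqrt3\,F/\sqrt{1+\tau}$ to~\eqref{e:start}. On its complement we use~\eqref{e:tail} with $\eta=1/2$ and the inequality
\begin{equation*}
\sqrt{\tau(1+\tau)}\,e^{-(\tau-1)/4}\le\bigl(\tau+\tfrac12\bigr)e^{-(\tau-1)/4}\le4e^{-5/8}.
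\end{equation*}
Finally, $1\le F/\sqrt{1+\tau}\le\sqrt e\,\Phi_n(a)$ by~\eqref{e:basic}. Hence
\begin{equation*}
|w^*\G(B,t)v|\le\bigl(1+2\sqrt3+2\sqrt6\,e^{-5/8}\bigr)\sqrt e\,\Phi_n(a)\le12\,\Phi_n(a).\qedhere
\end{equation*}
\end{proof}

The exact constant requires a finer tool. The averaging in the next proof is the one used for Cartan's identity in value distribution theory~\cite[Ch.~1]{Hayman}; for other applications of that theory to resolvents, see~\cite{Nevanlinna}. We write $dS$ for the area measure and $\log^+$ for $\max\{\log,0\}$.

\begin{proposition}\label{p:area}
For any $n\times n$ matrix $A$ and any vectors $g,h\in\mathbb C^n$,
\begin{equation*}
\int_{\mathbb C}\log^+\bigl|h^*(z\one-A)^{-1}g\bigr|\,dS(z)\le\frac\pi2\bigl(\nu(A)^2+\|g\|^2\|h\|^2\bigr).
\end{equation*}
\end{proposition}
\begin{proof}
Let $\mu_j$ be the eigenvalues of $A$, and let $\mu_j(\psi)$ be those of $A_\psi=A+e^{i\psi}gh^*$. Then
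\begin{equation*}
1-e^{i\psi}h^*(z\one-A)^{-1}g=\frac{\det(z\one-A_\psi)}{\det(z\one-A)}=\prod_{j=1}^n\frac{z-\mu_j(\psi)}{z-\mu_j}.
\end{equation*}
For $|\mu|\le r$, we have
\begin{equation*}
\int_{|z|<r}\log|z-\mu|\,dS(z)=\pi r^2\log r-\frac\pi2(r^2-|\mu|^2).
\end{equation*}
Let $r>\|A\|+\|g\|\,\|h\|$. By Schur's inequality $\sum|\mu_j(\psi)|^2\le\|A_\psi\|_F^2$,
\begin{equation*}
\int_{|z|<r}\log\bigl|1-e^{i\psi}h^*(z\one-A)^{-1}g\bigr|\,dS(z)\le\frac\pi2\Bigl(\|A_\psi\|_F^2-\sum_{j=1}^n|\mu_j|^2\Bigr).
\end{equation*}
We average over $\psi\in[0,2\pi]$. Fubini's theorem applies because the integrals of $\bigl|\log|z-\mu|\bigr|$ over the disc are bounded uniformly in $|\mu|\le r$. The mean of $\log|1-e^{i\psi}\zeta|$ is $\log^+|\zeta|$, and the mean of $\|A_\psi\|_F^2$ is $\|A\|_F^2+\|g\|^2\|h\|^2$. It remains to let $r\to\infty$.
\end{proof}

\begin{proposition}\label{p:two}
Let $\omega_1,\omega_2\in\mathbb R$ and $|\omega_1-\omega_2|=2b$, where $0<b\le1/4$. Then
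\begin{equation*}
|\varphi(i\omega_1)\varphi(i\omega_2)|\le F^2e^{-\kappa b^2(1-6b^2)}.
\end{equation*}
\end{proposition}

\begin{remark}
For large enough $s$, the curves $z^2=q_s(e^{i\psi})$ used in the proof bound C.~Neumann's ovals. These are the classical domains in which the area mean of a harmonic function equals its mean over two points; see~\cite{Sakai,Shapiro}. This fact suggested the proof, but is not used in it.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{p:two}]
Adding an imaginary multiple of $\one$ to $B$, we may assume that $\omega_{1,2}=\pm b$. We define the rational function $H$ by
\begin{equation*}
H(z^2)=R^2\varphi(z)\varphi(-z).
\end{equation*}
Thus $H(\zeta)$ is a polynomial divided by $\prod_j(\zeta-\lambda_j^2)$. We may assume that $H(-b^2)\ne0$. We put
\begin{equation*}
\beta=\sqrt{1+4b^2},\qquad q_s(\xi)=-b^2+\beta s\xi-b^2\xi^2,\qquad s\in\mathbb R.
\end{equation*}

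First we locate the poles of $H\circ q_s$ in the unit disc for $s>0$. If $\lambda=\lambda'+i\lambda''$ with $|\lambda'|\ge1$, and $0\le p\le1$, then
\begin{equation}\label{e:parabola}
|\lambda^2+p|^2=(\lambda'^2+p)^2+\lambda''^4+2\lambda''^2(\lambda'^2-p)\ge(1+p)^2.
\end{equation}
The product of the two roots of the equation $q_s(\xi)=\lambda_j^2$ is $(\lambda_j^2+b^2)/b^2$. By~\eqref{e:parabola}, its modulus exceeds $1$. So at most one root $\xi$ satisfies $r=|\xi|<1$, and this root is not zero. For it,
\begin{equation*}
\lambda_j^2+b^2(1+r^2)=\xi\,(\beta s-2ib^2\Imag\xi).
\end{equation*}
Hence, by~\eqref{e:parabola},
\begin{equation*}
r^2(\beta^2s^2+4b^4r^2)\ge\bigl(1+b^2(1+r^2)\bigr)^2\ge1+2b^2(1+r^2)+4b^4r^4,
\end{equation*}
that is,
\begin{equation*}
\frac1{r^2}\le\frac{\beta^2s^2-2b^2}{1+2b^2}=s^2+\frac{2b^2}{1+2b^2}(s^2-1).
\end{equation*}
Such a root can therefore exist only for $s>1$, and then
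\begin{equation*}
\log(1/r)\le V(s):=\log s+b^2(1-s^{-2}).
\end{equation*}
We put $V(s)=0$ for $s\le1$. Jensen's formula for $H\circ q_s$ gives
\begin{equation}\label{e:Jensen}
\log|H(-b^2)|\le\frac1{2\pi}\int_0^{2\pi}\log^+\bigl|H\bigl(q_s(e^{i\psi})\bigr)\bigr|\,d\psi+nV(s),\qquad s>0.
\end{equation}

Now we integrate~\eqref{e:Jensen} over $0<s<R^2$. We have $q_{-s}(-\xi)=q_s(\xi)$ and $q_s(e^{i\psi})=(\beta s-2b^2\cos\psi)e^{i\psi}$. Therefore
\begin{align*}
\int_0^{R^2}\!\!\int_0^{2\pi}\log^+\bigl|H\bigl(q_s(e^{i\psi})\bigr)\bigr|\,d\psi\,ds
&\le\int_0^\pi\!\!\int_{-\infty}^\infty\log^+\bigl|H\bigl(q_s(e^{i\psi})\bigr)\bigr|\,ds\,d\psi\\
&=\frac1\beta\int_0^{2\pi}\!\!\int_0^\infty\log^+|H(se^{i\psi})|\,ds\,d\psi\\
&\le\frac4\beta\int_{\mathbb C}\log^+|R\varphi(z)|\,dS(z).
\end{align*}
In the last step we used $\log^+|H(z^2)|\le\log^+|R\varphi(z)|+\log^+|R\varphi(-z)|$ and the substitution $z=\sqrt s\,e^{i\psi/2}$, for which $ds\,d\psi=4\,dS$. By Proposition~\ref{p:area} with $g=Rv$ and $h=w$, the last integral is at most $\frac\pi2(a+R^2)=\frac\pi2nR^2\theta$. Further,
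\begin{equation*}
\int_0^{R^2}V(s)\,ds=R^2(2\log R-\theta+b^2\theta^2).
\end{equation*}
Dividing by $R^2$ and using $1/\beta\le1-2b^2+6b^4$, we arrive at
\begin{align*}
\log|H(-b^2)|&\le2n\log R-n\theta\bigl(1-1/\beta-\theta b^2\bigr)\\
&\le2n\log R-n\theta b^2(2-\theta-6b^2)\le2n\log R-\kappa b^2(1-6b^2).
\end{align*}
Since $H(-b^2)=R^2\varphi(ib)\varphi(-ib)$, this is the assertion.
\end{proof}

\begin{proposition}\label{p:sharp}
For all $B\in\mathcal B(n,a)$ and $t\ge0$,
\begin{equation*}
\|\G(B,t)\|\le\frac F{\sqrt{2\pi\kappa}}\Bigl(1+\frac C\kappa\Bigr).
\end{equation*}
\end{proposition}
\begin{proof}
Let $\Omega=\{\omega:\,y(\omega)>33/34\}$. If $|\omega_1-\omega_2|\ge1/2$, then every number $\Imag\lambda_j$ is at distance at least $1/4$ from one of the points $\omega_1,\omega_2$. In this case~\eqref{e:y} gives $y(\omega_1)+y(\omega_2)\le1+16/17=33/17$. Hence the diameter of $\Omega$ is at most $1/2$.

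The even function $\chi(b)=Fe^{-\kappa b^2(1-6b^2)/2}$ decreases on $[0,1/4]$. By Proposition~\ref{p:two}, for $0\le b\le1/4$ the set $\{\omega\in\Omega:\,|\varphi(i\omega)|>\chi(b)\}$ has diameter, and hence measure, at most $2b$. Thus the distribution function of $|\varphi(i\omega)|$ on $\Omega$ does not exceed that of $\chi$ on $[-1/4,1/4]$. Using $e^p\le1+pe^p$ with $p=3\kappa b^4$, we obtain
\begin{align*}
\int_\Omega|\varphi(i\omega)|\,d\omega\le\int_{-1/4}^{1/4}\chi(b)\,db
&\le F\int_{-\infty}^\infty\bigl(e^{-\kappa b^2/2}+3\kappa b^4e^{-5\kappa b^2/16}\bigr)\,db\\
&\le F\bigl(\sqrt{2\pi/\kappa}+C\kappa^{-3/2}\bigr).
\end{align*}
In~\eqref{e:start} we use the bound $|\Delta(\omega)|\le|\varphi(i\omega)|+1$ on $\Omega$, and~\eqref{e:tail} with $\eta=1/34$ outside $\Omega$. This gives
\begin{equation*}
|w^*\G(B,t)v|\le\frac F{\sqrt{2\pi\kappa}}+CF\kappa^{-3/2}+2+\frac{\sqrt{6\tau}}2e^{-(\tau-1)/68}F.
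\end{equation*}
By~\eqref{e:basic}, the last two terms are at most $CF\kappa^{-3/2}$.
\end{proof}

\section{The example}\label{s:example}
Let $\rho>1$ and $\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}$. We consider the real upper triangular matrix $B=D+N$ with the entries
\begin{equation}\label{e:example}
b_{jj}=\varepsilon_j,\qquad b_{jk}=\Bigl(\rho-\frac1\rho\Bigr)\prod_{j<l<k}\Bigl(-\frac{\varepsilon_l}\rho\Bigr),\quad j<k.
\end{equation}
Up to transposition, $B/\rho$ is the matrix of a model operator in the Malmquist--Walsh basis~\cite[Proposition III.5]{Szehr}. The next proposition collects standard properties of this matrix; we include a short proof.

\begin{proposition}\label{p:model}
Matrix~\eqref{e:example} satisfies
\begin{equation*}
\|B\|\le\rho,\qquad\|N\|_F^2=(n-1)\rho^2+\rho^{2-2n}-n.
\end{equation*}
There are real vectors $v,w$ of norm at most $1$ such that
\begin{equation*}
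w^*(z\one-B)^{-1}v=\rho^{n-1}\Pi(z)-\rho^{-n-1},\qquad\Pi(z)=\prod_{j=1}^n\frac{1-\varepsilon_jz/\rho^2}{1-\varepsilon_jz}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $p_j=\varepsilon_j/\rho$ and $q=\sqrt{1-\rho^{-2}}$. We define a map $(\xi,\eta_n)\mapsto(\xi',\eta_0)$ of $\mathbb C^n\times\mathbb C$ into itself by
\begin{equation*}
\xi_j'=p_j\xi_j+q\eta_j,\qquad\eta_{j-1}=q\xi_j-p_j\eta_j,\qquad j=n,\dots,1.
\end{equation*}
It is a product of $n$ reflections, so its matrix is real orthogonal. Solving the recursion shows that this matrix has the form
\begin{equation*}
\begin{pmatrix}B/\rho&v\\ w^*&u\end{pmatrix},\qquad u=\prod_{j=1}^n(-p_j).
\end{equation*}
Hence $\|B\|\le\rho$, $\|v\|^2=\|w\|^2=1-\rho^{-2n}$, and $\|B/\rho\|_F^2=n-1+\rho^{-2n}$. The last equality gives $\|N\|_F^2$.

Now let $\zeta=z/\rho$, $\eta_n=1$, and $\xi=(\zeta\one-B/\rho)^{-1}v$. Then $\xi'=\zeta\xi$. So $\xi_j=q\eta_j/(\zeta-p_j)$ and $\eta_{j-1}=\eta_j(1-p_j\zeta)/(\zeta-p_j)$. Therefore
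\begin{equation*}
\rho\,w^*(z\one-B)^{-1}v+u=\eta_0=\rho^n\,\Pi(z)\prod_{j=1}^n(-\varepsilon_j).
\end{equation*}
It remains to multiply $w$ by the sign $\prod(-\varepsilon_j)$.
\end{proof}

We now choose the numbers of eigenvalues in the two half-planes so that the phase of $e^{i\omega t}\Pi(i\omega)$ is almost stationary at $\omega=0$.

\begin{proposition}\label{p:lower}
Let $\tau\ge3$ and $0\le t\le\tau$. Then some matrix $B\in\mathcal B(n,a)$ of the form~\eqref{e:example} satisfies
\begin{equation*}
\|\G(B,t)\|\ge\frac F{\sqrt{2\pi\kappa}}\Bigl(1-\frac C\kappa\Bigr).
\end{equation*}
For $t=\tau$, it can be chosen with $\sigma(B)=\{-1\}$.
\end{proposition}
\begin{proof}
We note that $n>\tau+1\ge4$. By continuity, we can choose $\rho>1$ so that $\|N\|_F^2=a$. Then $\rho^2\ge1+a/(n-1)$ and $R^2/\rho^2=1+\rho^{-2n}/(n-1)$. Consequently, the numbers $\theta_1=1-\rho^{-2}$ and $\kappa_1=n(1-\rho^{-4})$ satisfy
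\begin{equation}\label{e:theta1}
\tau\le n\theta_1\le\tau+1,\qquad n\theta_1\le\kappa_1\le\kappa.
\end{equation}
Also, $\rho^{-2n}=(1-\theta_1)^n\le e^{-\tau}$, whence
\begin{equation}\label{e:rho}
F\exp(-e^{-\tau}/2)\le\rho^{n-1}\le F.
\end{equation}
The possible values of $\theta_1\sum\varepsilon_j$ run from $-n\theta_1$ to $n\theta_1$ with the step $2\theta_1<2$. By~\eqref{e:theta1}, we can choose the signs so that
\begin{equation}\label{e:signs}
\Bigl|t+\theta_1\sum_{j=1}^n\varepsilon_j\Bigr|\le1.
\end{equation}
For $t=\tau$, this holds when all $\varepsilon_j$ equal $-1$.

By Proposition~\ref{p:model},
\begin{equation*}
w^*\G(B,t)v=\frac{\rho^{n-1}}{2\pi i}\int_\Gamma e^{zt}\Pi(z)\,dz,
\end{equation*}
where $\Gamma$ bounds the left half of the disc $|z|<\rho$. On the semicircle, $|\Pi|=\rho^{-n}$ and $|e^{zt}|\le1$. Hence
\begin{equation}\label{e:segment}
\|\G(B,t)\|\ge\frac{\rho^{n-1}}{2\pi}\Real\int_{-\rho}^\rho e^{i\omega t}\Pi(i\omega)\,d\omega-\frac12.
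\end{equation}
On the segment,
\begin{equation*}
|\Pi(i\omega)|^{2/n}=\frac{1+\omega^2\rho^{-4}}{1+\omega^2}=1-\frac{\kappa_1}n\,\frac{\omega^2}{1+\omega^2}.
\end{equation*}
For $1/2\le|\omega|\le\rho$, this number is at most $2/(1+\omega^2)$ and at most $e^{-\kappa_1/(5n)}$. Since $n/2-1\ge n/4$, we get $|\Pi(i\omega)|\le2e^{-\kappa_1/20}/(1+\omega^2)$. So this part of the integral has modulus at most $2\pi e^{-\kappa_1/20}$.

Let $|\omega|\le1/2$. The same formula, together with $|\Pi(i\omega)|^{-2/n}\le1+\kappa_1\omega^2/n$, gives
\begin{equation*}
e^{-\kappa_1\omega^2/2}\le|\Pi(i\omega)|\le e^{-2\kappa_1\omega^2/5}.
\end{equation*}
The coefficients of the series
\begin{equation*}
\log\Pi(z)=\sum_{k=1}^\infty z^k\,\frac{1-\rho^{-2k}}k\sum_{j=1}^n\varepsilon_j^k,\qquad|z|<1,
\end{equation*}
are real, and their moduli are at most $n\theta_1\le\kappa_1$. By~\eqref{e:signs}, the phase $\psi(\omega)=\omega t+\Imag\log\Pi(i\omega)$ satisfies $|\psi(\omega)|\le|\omega|+2\kappa_1|\omega|^3$. So $\cos\psi(\omega)\ge1-\omega^2-4\kappa_1^2\omega^6$, and
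\begin{align*}
\Real\int_{-1/2}^{1/2}e^{i\omega t}\Pi(i\omega)\,d\omega
&\ge\int_{-1/2}^{1/2}\Bigl(e^{-\kappa_1\omega^2/2}-(\omega^2+4\kappa_1^2\omega^6)e^{-2\kappa_1\omega^2/5}\Bigr)d\omega\\
&\ge\sqrt{2\pi/\kappa_1}-C\kappa_1^{-3/2}.
\end{align*}
We substitute these bounds into~\eqref{e:segment}. The assertion follows from~\eqref{e:rho}, the inequalities $3\le\tau\le\kappa_1\le\kappa\le2(1+\tau)$, and $F\ge e^{\tau/2}$.
\end{proof}

\section{The sharp estimate}\label{s:main}
We can now state the main result.

\begin{theorem}\label{t:main}
Let $n\ge2$, $\nu>0$, $0<\gamma^-<\infty$, $0<\gamma^+\le\infty$, and $t\ge0$, with $t>0$ if $\gamma^+=\infty$. Let $\delta$ be the largest number in $(0,\gamma/2]$ such that
\begin{equation}\label{e:delta}
\delta t\le\frac{(n-1)\nu^2}{n\delta^2+\nu^2},
\end{equation}
and set
\begin{equation*}
a=\frac{\nu^2}{\delta^2},\qquad E_n(t)=e^{(\delta-\gamma^-)t}\,\frac{(1+a/n)^{n/2}}{\sqrt{1+a}}.
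\end{equation*}
Then the supremum $M_n(t)$ of the spectral norm of $\G(A,t)$ over the admissible $n\times n$ matrices satisfies
\begin{equation}\label{e:two-sided}
c\,E_n(t)\le M_n(t)\le12\,E_n(t)
\end{equation}
and
\begin{equation}\label{e:asymp}
M_n(t)=\sqrt{\frac e{2\pi}\cdot\frac{n+a}{2n+a}}\;E_n(t)\Bigl(1+O\Bigl(\frac1n+\frac1a\Bigr)\Bigr).
\end{equation}
The constant $c>0$ and the constant in $O(\cdot)$ are absolute. Both relations remain true if the supremum is taken only over the real triangular admissible matrices with spectrum in $\{-\gamma^-,\gamma^+\}$.
\end{theorem}

\begin{remark}
The upper bound in~\eqref{e:two-sided} holds with any finite $\delta\in(0,\gamma/2]$. Condition~\eqref{e:delta} selects the value that minimizes $e^{\delta t}F$. The matrices that give the lower bound depend on $t$.
\end{remark}

\begin{remark}
Let us compare~\eqref{e:two-sided} with~\eqref{e:KK} as $t\to+0$. Put $r=\|N\|/\gamma$. Since $\nu(A)^2\le n\|N\|^2$, the theorem gives
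\begin{equation*}
\|P\|\le12\,\frac{(1+4r^2)^{n/2}}{\sqrt{1+4nr^2}},
\end{equation*}
while the last term of~\eqref{e:KK} is $\binom{2n-2}{n-1}r^{n-1}$. For fixed $r>1/\sqrt{12}$, the first bound is smaller by a factor exponential in $n$. Estimate~\eqref{e:KK} can be the better one when $r$ is small and $\nu(A)/\gamma$ is large. It also covers non-Euclidean norms, which are not considered here.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bound in~\eqref{e:two-sided} follows from Propositions~\ref{p:scale} and~\ref{p:explicit}.

Put $s=\delta t$. The right side of~\eqref{e:delta} equals $\tau$. So at least one of the following cases takes place:
\begin{equation*}
\text{(i)}\quad\delta=\gamma/2\ \text{ and }\ 0\le s\le\tau;\qquad\qquad\text{(ii)}\quad s=\tau.
\end{equation*}
By Proposition~\ref{p:scale}, a lower bound for $M_n(t)$ is given by any $B\in\mathcal B(n,a)$ in case~(i), and by any such $B$ with $\sigma(B)=\{-1\}$ in case~(ii). All the matrices $B$ used below are real and have spectrum in $\{-1,1\}$. The corresponding matrices $A$ therefore have the form stated in the theorem.

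For $\tau\ge3$, Propositions~\ref{p:sharp} and~\ref{p:lower} give in both cases
\begin{equation}\label{e:kappa}
M_n(t)=e^{(\delta-\gamma^-)t}\frac F{\sqrt{2\pi\kappa}}\Bigl(1+O\Bigl(\frac1\kappa\Bigr)\Bigr).
\end{equation}
By~\eqref{e:basic} and the definition of $\kappa$,
\begin{equation*}
\frac F{\sqrt\kappa}=\Bigl(\frac n{n-1}\Bigr)^{\frac{n-1}2}\sqrt{\frac{n+a}{2n+a-1}}\;\Phi_n(a),\qquad
\frac1\kappa\le\frac1{1+\tau}\le\frac1n+\frac1a.
\end{equation*}
This proves~\eqref{e:asymp} for $\tau\ge3$. If $\tau<3$, then $1/n+1/a>1/4$, and~\eqref{e:asymp} follows from $0\le M_n(t)\le12E_n(t)$.

Formula~\eqref{e:kappa} also gives the lower bound in~\eqref{e:two-sided} when $\tau$ exceeds some absolute constant $\tau_0\ge3$. Let $\tau\le\tau_0$. Then $s\le\tau_0$ and $\min\{n,a\}\le4\tau\le4\tau_0$. We have to find $B$ with $\|\G(B,s)\|\ge c\,\Phi_n(a)$.

If $a\le4\tau_0$, then $\Phi_n(a)\le e^{2\tau_0}$, and $B=-\one$ is suitable.

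Otherwise $n\le4\tau_0<a$, and so $\Phi_n(a)\le a^{(n-1)/2}$ and $\tau\ge1/2$. We take a bidiagonal matrix $B$ whose superdiagonal entries equal $\sqrt{a/(n-1)}$. Its diagonal is $(-1,1,\dots,1)$ in case~(i) and $(-1,\dots,-1)$ in case~(ii). The upper right entry of $(z\one-B)^{-1}$ is
\begin{equation*}
\Bigl(\frac a{n-1}\Bigr)^{\frac{n-1}2}\prod_{j=1}^n\frac1{z-b_{jj}}.
\end{equation*}
We multiply it by $e^{zs}$ and take the residue at $-1$. The modulus of the upper right entry of $\G(B,s)$ is, respectively,
\begin{equation*}
\Bigl(\frac a{n-1}\Bigr)^{\frac{n-1}2}\frac{e^{-s}}{2^{n-1}}\qquad\text{or}\qquad
\Bigl(\frac a{n-1}\Bigr)^{\frac{n-1}2}\frac{\tau^{n-1}e^{-\tau}}{(n-1)!}.
\end{equation*}
Since $n\le4\tau_0$, $s\le\tau_0$, and $1/2\le\tau\le\tau_0$, both numbers are at least $c\,a^{(n-1)/2}$.
\end{proof}

\begin{corollary}\label{c:free}
Let $\nu$, $\gamma^\pm$, and $t$ be as in Theorem~\ref{t:main}. Put $\delta=\min\{\gamma/2,(\nu^2/t)^{1/3}\}$, with $\delta=\gamma/2$ for $t=0$, and
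\begin{equation*}
E(t)=\frac\delta{\sqrt{\delta^2+\nu^2}}\,\exp\Bigl((\delta-\gamma^-)t+\frac{\nu^2}{2\delta^2}\Bigr).
\end{equation*}
Then
\begin{equation*}
c\,E(t)\le M(t)\le12\,E(t),\qquad M(t)=\frac12\sqrt{\frac e\pi}\;E(t)\Bigl(1+O\Bigl(\frac{\delta^2}{\nu^2}\Bigr)\Bigr).
\end{equation*}
In particular, over the admissible matrices of all sizes,
\begin{equation*}
\sup\|P\|\sim\frac14\sqrt{\frac e\pi}\;\frac\gamma\nu\,e^{2\nu^2/\gamma^2}\qquad\text{as }\nu/\gamma\to\infty.
\end{equation*}
Over the matrices of all sizes with $\nu(A)\le\nu$ and spectrum in the half-plane $\Real z\le\alpha$,
\begin{equation}\label{e:exp}
\sup\|e^{At}\|\sim\frac12\sqrt{\frac e\pi}\;(\nu t)^{-1/3}\exp\Bigl(\alpha t+\frac32(\nu t)^{2/3}\Bigr)\qquad\text{as }\nu t\to\infty.
\end{equation}
\end{corollary}
\begin{proof}
The direct sum of an admissible matrix and the $1\times1$ matrix $(-\gamma^-)$ is admissible. So $M_n(t)$ does not decrease with $n$, and $M(t)=\lim M_n(t)$. The number defined by~\eqref{e:delta} tends to the present $\delta$ as $n\to\infty$. We pass to the limit in~\eqref{e:two-sided} and~\eqref{e:asymp}. The formula for $P$ is the case $t=0$. For~\eqref{e:exp}, we shift $A$ so that $\alpha<0$, and take $\gamma^-=-\alpha$ and $\gamma^+=\infty$.
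\end{proof}

\begin{remark}
By Stirling's formula, $\sum_{k=0}^\infty(\nu t)^k/(k!)^{3/2}$ has the order
\begin{equation*}
(\nu t)^{-1/6}\exp\bigl(\tfrac32(\nu t)^{2/3}\bigr)\qquad\text{as }\nu t\to\infty.
\end{equation*}
Thus~\eqref{e:exp} shows that the exponential factor in the dimension-free form of~\eqref{e:Gil} is the best possible, while the power factor is not.
\end{remark}

\begin{remark}
The worst case changes its character at $t=8\nu^2/\gamma^3$. Before this time, $M(t)$ is comparable to $M(0)e^{(\gamma^+-\gamma^-)t/2}$. So, for a symmetric strip, it stays within constant factors of $M(0)$. After this time, $E(t)$ does not depend on $\gamma^+$, and stable matrices are as bad as general ones up to an absolute factor.
\end{remark}

It is noted in~\cite{KK} that $\|N^k\|$ may be much smaller than $\|N\|^k$. This leads there to a variant of~\eqref{e:KK} with the powers of the matrix of absolute values of the entries of $N$. The next result shows that, for fixed $t$ and $\gamma^\pm$, even the vanishing of all $N^k$ with $k\ge2$ does not improve the asymptotics of $M(t)$.

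\begin{corollary}\label{c:square}
Let finite $\gamma^\pm>0$ and $t\ge0$ be fixed. There are real triangular matrices $A_\nu=D_\nu+N_\nu$, of sizes depending on $\nu$, such that
\begin{equation*}
\sigma(A_\nu)=\{-\gamma^-,\gamma^+\},\qquad\|N_\nu\|_F\le\nu,\qquad\|N_\nu\|\le\tfrac32\gamma,\qquad N_\nu^2=0,
\end{equation*}
and $\|\G(A_\nu,t)\|/M(t)\to1$ as $\nu\to\infty$. Consequently, no estimate $\|\G(D+N,t)\|\le\sum_{k=0}^{n-1}c_k\|N^k\|$ with finite coefficients depending only on $k$, $t$, and $\gamma^\pm$ holds for all triangular matrices without eigenvalues in the strip.
\end{corollary}
\begin{proof}
For large $\nu$, we have $\delta=\gamma/2$ in Corollary~\ref{c:free}. Put $a=\nu^2/\delta^2$, $s=\delta t$, and $\ell=a+1-e^{-a}$. Let $B_0=\one+N_0$ be matrix~\eqref{e:example} of size $m$ with all $\varepsilon_j=1$ and $\rho^2=1+\ell/m$. By Proposition~\ref{p:model}, $\|N_0\|\le\rho+1$, and $\|N_0\|_F^2\to\ell-1+e^{-\ell}<a$ as $m\to\infty$. We set
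\begin{equation*}
B=\one\otimes J+N_0\otimes L,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad L=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\end{equation*}
The matrix $B$ is upper triangular, and its strictly triangular part is $N=N_0\otimes L$. We have $L^2=0$ and $\|L\|=\|L\|_F=1$. Hence $N^2=0$, and, for large $m$, $\|N\|\le3$ and $B\in\mathcal B(2m,a)$.

Since $JL+LJ=\one$, we have $B^2=B_0\otimes\one$. Therefore
\begin{equation*}
(z\one-B)^{-1}=(z\one+B)\bigl((z^2\one-B_0)^{-1}\otimes\one\bigr).
\end{equation*}
The orthonormal vectors $e_\pm=(1,\pm1)^T/\sqrt2$ satisfy $Je_-=e_+$ and $Le_-=0$. With $v,w$ from Proposition~\ref{p:model} for $B_0$, we obtain
\begin{align*}
(w\otimes e_+)^*(z\one-B)^{-1}(v\otimes e_-)&=w^*(z^2\one-B_0)^{-1}v\\
&=\rho^{-m-1}\Bigl[\Bigl(1+\frac{\ell/m}{1-z^2}\Bigr)^m-1\Bigr].
\end{align*}
This function decays as $|z|^{-2}$, so the corresponding element of $\G(B,s)$ is given by an integral along the imaginary axis. By dominated convergence, as $m\to\infty$ this element tends to
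\begin{equation*}
\frac{e^{-\ell/2}}{2\pi}\int_{-\infty}^\infty\bigl(e^{\ell/(1+\omega^2)}-1\bigr)\cos\omega s\,d\omega.
\end{equation*}
By Laplace's method, for fixed $s$ and $a\to\infty$ the last expression is equivalent to
\begin{equation*}
\frac{e^{\ell/2}}{2\sqrt{\pi\ell}}\sim\frac12\sqrt{\frac e\pi}\;\frac{e^{a/2}}{\sqrt{1+a}}.
\end{equation*}
For each $\nu$, we take $m$ large enough and put $A_\nu=\delta B+(\delta-\gamma^-)\one$. Proposition~\ref{p:scale} and Corollary~\ref{c:free} give $\|\G(A_\nu,t)\|/M(t)\to1$. Finally, $M(t)\to\infty$ as $\nu\to\infty$, while $\sum_kc_k\|N_\nu^k\|\le|c_0|+\frac32\gamma|c_1|$.
\end{proof}

\end{document}
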